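\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,float}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Subword Complexity of Gutkovskiy's Recurrence\\ with a Real Divisor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For real $r>1$, the first differences of the recurrence
$g(n)=n-g(\lfloor g(n-1)/r\rfloor)$, $g(0)=0$, form a binary word. We prove
that its subword complexity is bounded by a polynomial if and only if $r$ is
algebraic. For every transcendental $r$ we find the complexity up to a constant
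factor. For algebraic $r$ we bound its exponent in terms of the conjugates of
$r$, and show that the bound is exact when $r^2+4r$ is not a square in $\Q(r)$.\\

\noindent Key words: Gutkovskiy's sequence, nested recurrence, subword
complexity, complementary sequences, Diophantine approximation.
\end{abstract}

\section{Introduction}

Nested recurrences can be very sensitive to the constants that appear in them.
This note concerns one whose solution detects whether a constant is algebraic.

For a real number $r\geq1$, define
\begin{equation}\label{rec}
g(0)=0,\qquad g(n)=n-g(\lfloor g(n-1)/r\rfloor)\quad(n\geq1).
\end{equation}
The case $r=1$ is Hofstadter's $G$-sequence \cite[p.~137]{Hof}, and the case
$r=2$ is Gutkovskiy's sequence, A286389 in the OEIS. Table~\ref{tab1} shows
three examples.

\begin{table}[H]
\centering
\begin{tabular}{c|cccccccccccccc}
$n$&0&1&2&3&4&5&6&7&8&9&10&11&12&13\\ \hline
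$r=3/2$&0&1&2&2&3&3&4&5&6&6&7&8&9&9\\
$r=2$&0&1&2&2&3&4&4&5&6&7&8&8&9&10\\
$r=\pi$&0&1&2&3&4&4&5&6&7&7&8&9&10&10
\end{tabular}
\caption{Values of $g(n)$ for three divisors.}\label{tab1}
\end{table}

The differences $d_n=g(n)-g(n-1)$ form a binary word
${\bf d}=d_1d_2\cdots$. Let $\rho(n)$ be its subword complexity, the number of
its distinct factors of length $n$. For $r=1$ this is the Fibonacci word, and
$\rho(n)=n+1$. For $r=2$, Shallit \cite{Sha} proved Irvine's conjecture that
$\bf d$ is the fixed point of $1\to110$, $0\to11$, and showed that $\rho(n)$
grows linearly. How fast does it grow for other divisors?

Let $r>1$, and let $\gamma$ be the positive root of $X^2-rX-r$. We show that
for every transcendental $r$,
$$\rho(n)=\Theta\left(n^{\frac12\log_\gamma n+\frac32-\log_\gamma(\gamma+1)}\right).$$
For algebraic $r$, let $q>0$ be the leading coefficient of its minimal
polynomial over $\Z$, and put
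\begin{equation}\label{kappa}
Q(X)=q\prod_{r'\neq r}(X^2-r'X-r'),\qquad
H=q\prod_{Q(\mu)=0}\max(1,\gamma|\mu|),\qquad \kappa=1+\log_\gamma H,
\end{equation}
where $r'$ runs over the other conjugates of $r$. We show that
$\rho(n)\leq n^{\kappa+o(1)}$, with equality when $r^2+4r$ is not a square in
$\Q(r)$. When it is a square, we prove only the upper bound.

Earlier work on recurrences of this shape relates them to fixed points of
morphisms; see Celaya and Ruskey \cite{CR}, Letouzey, Li, and Steiner
\cite{LLS}, and Cloitre, Ma, and Zhang \cite{CMZ}. Over a finite alphabet such
fixed points have complexity $O(n^2)$. The closest relative of our results is
the theorem of Cassaigne and Karhum\"aki \cite{CK} that certain Toeplitz words
have complexity $\Theta(n^\alpha)$ with non-integer $\alpha$; our count for
rational $r$ is of the same kind. Words whose complexity lies between
polynomial and exponential have been built for that purpose, for example by
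Cassaigne \cite{Cas}.

From now on $r>1$ is fixed and $0<\eps<1$. Implied constants may depend on $r$
and $\eps$.

\section{From the recurrence to complementary sequences}

Let $A(j)$ and $B(j)$ be the positions of the $j$'th one and the $j$'th zero of
$\bf d$. Define
$$T(j)=\lceil rA(j)\rceil,\qquad x(j)=T(j)-rA(j)=\{-rA(j)\},\qquad
c=\frac r\gamma=\frac{\gamma}{\gamma+1}.$$

\begin{proposition}
The word $\bf d$ is binary and does not contain $00$. For $j\geq1$ we have
\begin{gather}
A(j)=j+g(\lfloor (j-1)/r\rfloor)=j+\#\{i:T(i)<j\},\label{A}\\
B(j)=T(j)+j,\qquad A(T(j))=T(j)+j-1.\label{B}
\end{gather}
Furthermore $g(n)=cn+O(1)$, $A(j)=j/c+O(1)$, and $T(j)=\gamma j+O(1)$.
\end{proposition}

\begin{proof}
We have $d_1=1$. Let $n\geq2$ and suppose $d_1,\dots,d_{n-1}\in\{0,1\}$. Then
$\lfloor g(n-2)/r\rfloor$ and $\lfloor g(n-1)/r\rfloor$ lie in $[0,n-1]$, are
equal or consecutive, and are equal if $d_{n-1}=0$. Subtracting two instances
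of \eqref{rec} gives $d_n\in\{0,1\}$, with $d_n=1$ if $d_{n-1}=0$.

Putting $n=A(j)$ in \eqref{rec} gives the first equality in \eqref{A}. The
second holds because $A(i)\leq\lfloor(j-1)/r\rfloor$ iff $T(i)<j$. Since $T$ is
strictly increasing, $A(j+1)-A(j)$ is $2$ if $j$ is a value of $T$, and is $1$
otherwise. So the $j$'th zero directly follows the $T(j)$'th one, which gives
\eqref{B}.

Let $e(n)=g(n)-cn$. For $n\geq1$ put $j=g(n)$ and
$m=\lfloor(j-1)/r\rfloor<n$. Then $n\in\{A(j),A(j)+1\}$. As $1+c/r=1/c$,
Eq.~\eqref{A} gives $n=j/c+e(m)+O(1)$, that is, $e(n)=-ce(m)+O(1)$. Since
$c<1$, induction shows that $e$ is bounded. The other estimates follow.
\end{proof}

In particular, the iterates of $T$ satisfy $T^k(j)=\gamma^k(j+O(1))$, uniformly
in $k$. For integer $r$, the pairs $(A(j),B(j))$ are among those studied by
Fraenkel \cite{Fra}.

\section{A topology on the integers}

Let $F=\Q(r)$. Call $r$ {\it nonsplit\/} if $r^2+4r$ is not a square in $F$,
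or equivalently if $c\notin F$. Every transcendental $r$ is nonsplit.

Write $\langle t\rangle\in[-\frac12,\frac12)$ for $t$ minus its nearest
integer. We give $\Z$ the {\it Bohr topology\/} of $F$, in which $m_i\to m$ iff
$\langle\alpha(m_i-m)\rangle\to0$ for all $\alpha\in F$, and we give $\Z^2$ the
product topology. These are metrizable group topologies. Since tori are
compact, finitely many translates of any nonempty open set cover the whole
group.

If $m_i\to0$ and $\alpha\in F$, then the integers
$\alpha m_i-\langle\alpha m_i\rangle$ also tend to $0$, as one sees on
multiplying by an arbitrary element of $F$. Hence the maps
$m\mapsto\lfloor\alpha m\rfloor\in\Z$ and $m\mapsto\{\alpha m\}\in\R$ are
continuous, except at $m=0$ when $\alpha$ is irrational.

We use two facts about a real vector $\theta$ whose coordinates, together with
$1$, are linearly independent over $\Q$.
\begin{itemize}
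\item[(i)] The integers $n$ for which $n\theta$ lies in a given open box modulo
$1$ meet every sufficiently long interval (Kronecker's theorem).
\item[(ii)] If the coordinates are algebraic, then among any $L$ consecutive
multiples of $\theta$, the number in a box of volume $\lambda$ modulo $1$ is
$\lambda L+O_\theta(L^{\eps/2})$, uniformly in the box. Niederreiter
\cite{Nie} deduced this from Schmidt's theorem \cite{Sch}.
\end{itemize}

\begin{lemma}\label{kron}
Let $r$ be nonsplit, let $U$ be a neighborhood of $(n_0,v_0)\in\Z^2$, and let
$J\subseteq\R$ be a nonempty open interval. Let $S$ be the set of $n$ such that
$(n,v)\in U$ and $v-cn\in J$ for some $v$. For large $L$, every interval of
length $L$ contains some $n\in S$. If $r$ is an algebraic irrational and
$n_0=0$, we can also require $\{-rn\}\leq L^{-1+\eps}$.
\end{lemma}

\begin{proof}
There are an integer $R\geq1$ and $\omega_1,\dots,\omega_m\in F$, linearly
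independent over $\Q$ together with $1$, such that $(n_0,v_0)+R(n',v')\in U$
whenever all $\langle\omega_in'\rangle$ and $\langle\omega_iv'\rangle$ are
small enough. For irrational $r$ we may take $\omega_1=r$. Choose $t\in\R$ with
$v_0-cn_0+Rt\in J$, and let $\theta=(c,(\omega_i)_i,(c\omega_i)_i)$. Since
$$\omega_iv'=c\omega_in'+\omega_i(v'-cn'),$$
we have $n_0+Rn'\in S$ whenever $n'\theta$ lies, modulo $1$, in a small fixed
box centered at $(-t,(0)_i,(-\omega_it)_i)$. As $c\notin F$, fact (i) applies
to $\theta$. For the last claim, shrink the side of the box belonging to
$\omega_1$ to $(-L^{-1+\eps}/R,0)$ and use (ii).
\end{proof}

\section{Running the recurrence backwards}

Our next goal is to show that the pairs $(A(j),j)$ are dense in $\Z^2$ when $r$
is nonsplit. Define
$$\sigma(n,v)=(\lfloor(v-1)/r\rfloor,\ n-v+1),\qquad E(n,v)=v-cn,$$
and fix an integer $C_0\geq1$ with $|g(n)-cn|\leq C_0$ for all $n$. Call a pair
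$(n,v)$ of positive integers {\it low\/} if $v\leq g(n)$, that is, if
$A(v)\leq n$, and {\it high\/} otherwise. By \eqref{A}, if $z$ and $\sigma z$
have positive coordinates, then $z$ is low iff $\sigma z$ is high.

For $z\in\Z^2$ put $z'=z-(1,0)$, and define $a_k=a_k(z)$ and $b_k=b_k(z)$ by
$$\sigma^kz'-\sigma^kz=(-1)^k(-a_k,b_k).$$
Then $a_0=1$, $b_0=0$, and by induction $0\leq a_{k+1}\leq b_k$ and
$b_{k+1}=a_k+b_k$. Call $z$ {\it good\/} if there is a $k$ such that
$b_k>2C_0$ and, in case $r$ is irrational, none of the points
$\sigma^iz,\sigma^iz'$ with $0\leq i<k$ has second coordinate $1$. The last
condition avoids the discontinuities of $\sigma$.

\begin{lemma}\label{cert}
For each good point $z_0$ there are a neighborhood $U$ of $z_0$ and a nonempty
bounded open interval $J$ such that $A(v)=n$ whenever $(n,v)\in U$,
$v-cn\in J$, and $n$ is large.
\end{lemma}

\begin{proof}
For $z=(n,v)$, direct calculation gives
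$-cE(\sigma z)=E(z)-1-c^2\{(v-1)/r\}$. So, with $k$ as in the definition of a
good point,
$$(-c)^kE(\sigma^kz)=E(z)+\psi(z),$$
where $\psi$ is continuous at $z_0$ and $z_0'$. Also
$c+\psi(z_0')-\psi(z_0)=c^k(b_k+ca_k)>2C_0c^k$. Hence there is a real $t$ with
$t+\psi(z_0)<-C_0c^k$ and $t+c+\psi(z_0')>C_0c^k$. If $z$ is near $z_0$ and
$E(z)$ is near $t$, it follows that
$$(-1)^kE(\sigma^kz)<-C_0,\qquad (-1)^kE(\sigma^kz')>C_0.$$
For $i\leq k$ both $\sigma^iz$ and $\sigma^iz'$ stay within bounded distance of
$\gamma^{-i}(n,cn)$, so their coordinates are positive for large $n$. A pair
with $E<-C_0$ is low, and one with $E>C_0$ is high. Since $\sigma$ exchanges
low and high, $z$ is low and $z'$ is high. This says that $A(v)=n$.
\end{proof}

\begin{lemma}\label{good}
The good points are dense in $\Z^2$. If $r$ is irrational, some point $(0,v)$
is good.
\end{lemma}

\begin{proof}
Let $\delta(S)$ be the upper Banach density of $S\subseteq\Z^2$, taken over
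large squares. The map $\sigma$ is within bounded distance of a linear map of
determinant $-1/r$. So if $\sigma$ is at most $t$-to-one on $S$, then
$\delta(S)\leq(t/r)\,\delta(\sigma S)$.

Group the integers $v$ into blocks according to $\lfloor(v-1)/r\rfloor$. A
block has at most $h=\lceil r\rceil$ elements, and the second coordinate maps
each fiber of $\sigma$ bijectively to a block. Suppose $i\geq1$ and
$a_{i+1}(z)=0$. Since $b_i\geq1$, the second coordinate of $\sigma^iz$ is not
last in its block if $i$ is even, and not first if $i$ is odd. So if $k\geq1$
and $Z=\{z:a_{k+1}=\cdots=a_{k+m}=0\}$, then $\sigma$ is at most
$(h-1)$-to-one on $\sigma^iZ$ for $k\leq i<k+m$. Thus
$$\delta(Z)\leq(h/r)^k((h-1)/r)^m,$$
which tends to $0$ as $m\to\infty$.

Given $\eta>0$, we can therefore choose $2C_0$ successive disjoint finite
ranges of positive indices so that, for each range, the $z$ with $a_k=0$
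throughout it have density less than $\eta$. All other $z$ have $b_{k^*}>2C_0$,
where $k^*$ is a fixed index beyond the ranges. The line $v=1$ and its
preimages under each $\sigma^i$ have density $0$. Hence the points that are not
good have density at most $2C_0\eta$, and so density $0$. A nonempty open set
has positive density, and the first claim follows.

For the second claim, start with $z=(0,0)$. Here $z'=(-1,0)$ is fixed by
$\sigma$, so the second coordinate of $\sigma^kz$ is $(-1)^{k+1}b_k$. For odd
$k$ it is positive, hence not in the block of $0$, and so $a_{k+1}\geq1$. Thus
$b_k\to\infty$, and the second coordinate equals $1$ only for $k=1$.

Now let $v\to0$ in the Bohr topology through nonzero integers. Changing signs,
we may assume $\langle-v/r\rangle>0$, so that $\lfloor-v/r\rfloor\to0$. Then
$$\sigma^2(0,v)=(\lfloor-v/r\rfloor,\ \lfloor(v-1)/r\rfloor+v)\to(0,-1)=\sigma^2(0,0).$$
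At all other steps $\sigma$ is continuous, so
$\sigma^i(0,v)\to\sigma^i(0,0)$ and $\sigma^i(-1,v)\to(-1,0)$ for every $i$.
Fix $k$ with $b_k(0,0)>2C_0$. As $b_k$ takes finitely many values, eventually
$b_k(0,v)=b_k(0,0)$. The second coordinate of $\sigma(0,v)$ is $1-v\neq1$, and
the other second coordinates have limits different from $1$. So $(0,v)$ is
eventually good.
\end{proof}

\begin{proposition}\label{dense}
Let $r$ be nonsplit.
\begin{itemize}
\item[(a)] If $U\subseteq\Z^2$ is open and nonempty, then every sufficiently
long interval of positive integers contains a $j$ with $(A(j),j)\in U$.
\item[(b)] If $r$ is an algebraic irrational, then every interval of $L$
positive integers contains a $j$ with $x(j)=O(L^{-1+\eps})$.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma~\ref{good}, choose a good point in $U$ for (a), and one with first
coordinate $0$ for (b). Apply Lemma~\ref{kron} to the neighborhood and interval
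from Lemma~\ref{cert}, first intersecting the neighborhood with $U$ in case
(a). Take $j=v$, which is within bounded distance of $cn$.
\end{proof}

\section{Decoding a factor}

For $j\geq1$ and $i>-j$, put $A_j(i)=A(j+i)-A(j)$ and $T_j(i)=T(j+i)-T(j)$.
From the definition of $T$ and from \eqref{A} we get
\begin{equation}\label{step}
T_j(i)=\lceil rA_j(i)-x(j)\rceil,\qquad
A_{T(j)}(i)=i+\min\{h:T_j(h)\geq i\}.
\end{equation}
The first of these steps can be undone. This plays the role that
recognizability \cite{Mos} plays for morphisms.

\begin{lemma}\label{decode}
Let $r$ be nonsplit. There is an $L_0\geq1$ such that if $T_j=T_{j'}$ on an
interval $I\ni0$ of $L\geq L_0$ integers, then $A_j=A_{j'}$ on $I$. In that
case $x(j)=x(j')$ if $r$ is rational, and $x(j)-x(j')=O(L^{-1+\eps})$ if $r$ is
an algebraic irrational.
\end{lemma}

\begin{proof}
For $i\in I$ we have
$$x(j'+i)-x(j+i)=x(j')-x(j)-r(A_{j'}(i)-A_j(i)).$$
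These differences lie in $(-1,1)$ and are congruent modulo $r$. If they are not
all equal, they take exactly two values $\Delta$ and $\Delta-r$, with
$r-1<\Delta<1$. Since $x(j'+i)\in[0,1)$, no $x(j+i)$ then lies in
$[1-\Delta,r-\Delta)$, a subinterval of $(0,1)$ of length $r-1$.

For large $L_0$ this contradicts Proposition~\ref{dense}(a). If $r$ is
irrational, that result makes the $x(j+i)$ as dense in $[0,1]$ as we like. If
$r$ is rational, it shows that they include all of $0,1/q,\dots,(q-1)/q$, and
$r-1\geq1/q$.

So the differences have a common value $\Delta$, and $A_j=A_{j'}$ on $I$.
Finally,
$$-\min_{i\in I}x(j+i)\leq\Delta\leq\min_{i\in I}x(j'+i).$$
Both minima are $0$ for rational $r$, and are $O(L^{-1+\eps})$ for algebraic
irrational $r$ by Proposition~\ref{dense}(b).
\end{proof}

Let $\tau(\ell)$ be the number of distinct tuples $(T_j(i))_{0\leq i<\ell}$. By
\eqref{B}, it counts the factors of $\bf d$ that begin and end with $0$ and
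contain $\ell$ zeros. These have length $(\gamma+1)\ell+O(1)$, and zeros occur
with bounded gaps. So
\begin{equation}\label{tau}
\tau(\ell_-)\leq\rho(n)\ll\tau(\ell_+)\qquad\text{for some }
\ell_\pm=n/(\gamma+1)+O(1).
\end{equation}

The following notation is used in the rest of the paper. Choose a large
constant $C_1$, and then a much larger constant $C_2$. For large $\ell$, define
$K$ by $C_2\leq\ell\gamma^{-K}<C_2\gamma$. For an integer $0\leq s<\ell$, let
$I=[-s,\ell-1-s]$. Call $s$ {\it central\/} if $\ell/3\leq s\leq2\ell/3$. For
$0\leq k\leq K$, let $I_k^+$ (resp., $I_k^-$) be the set of integers in the
interval obtained by lengthening (resp., shortening) $\gamma^{k-K}I$ by $C_1$
at each end. Then $I_k^+\subseteq[-C_3\gamma^k,C_3\gamma^k]$, where
$C_3=C_1+C_2\gamma$.

For an integer $j$, write $u_k=T^k(j)$ and $x_k=x(u_k)$. We consider only
$j\geq j_0$, where $j_0$ is so large that $u_k>C_3\gamma^k$ for all $k$. The
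{\it type\/} of $j$ is the restriction of $A_j$ to $[-C_3,C_3]$; there are
finitely many types. Let $N(s)$ be the number of distinct restrictions of
$T_{u_K}$ to $I$, as $j$ varies.

\begin{lemma}\label{levels}
\leavevmode
\begin{itemize}
\item[(a)] For $k<K$, the restriction of $T_{u_k}$ to $I_k^+$ determines that
of $A_{u_{k+1}}$ to $I_{k+1}^+$. Also $\tau(\ell)\ll\sum_sN(s)$.
\item[(b)] Let $r$ be nonsplit. If $s$ is central and $T_{u_K}=T_{u'}$ on $I$,
then $u'=T^K(j')$ for some $j'\geq1$, and $T_{u_k}=T_{T^k(j')}$ on $I_k^-$ for
$0\leq k\leq K$. Also $\tau(\ell)\gg\sum_{s\ {\rm central}}N(s)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The minimum in \eqref{step} is $i/\gamma+O(1)$. For $i\in I_{k+1}^+$ it
lies in $I_k^+$, since $C_1$ is large. This proves the first claim. Consecutive
values of $T^K$ differ by $O(\gamma^K)$. As $C_2$ is large, every interval of
$\ell$ positive integers, apart from the first $O(\ell)$, contains some $u_K$.
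This proves the second.

(b) Since $C_2$ is large, each $I_k^-$ contains $[-L_0,L_0]$. We use downward
induction, starting with $u'_K=u'$. Suppose $T_{u_{k+1}}=T_{u'_{k+1}}$ on
$I_{k+1}^-$. By Lemma~\ref{decode}, $A_{u_{k+1}}=A_{u'_{k+1}}$ there. So when
$i,i+1\in I_{k+1}^-$, the number $u_{k+1}+i$ is a value of $T$ iff
$u'_{k+1}+i$ is. Taking $i=0$ gives $u'_{k+1}=T(u'_k)$ for some $u'_k$. For
$h\in I_k^-$, both $T_{u_k}(h)=\gamma h+O(1)$ and its successor lie in
$I_{k+1}^-$. Hence $T_{u_k}=T_{u'_k}$ on $I_k^-$.

Now fix a tuple $(T_w(i))_{0\leq i<\ell}$. If, after recentering, it is counted
by $N(s)$ with $s$ central, then we have just shown that $w+s$ is a value of
$T^K$. As $\ell=O(\gamma^K)$, this happens for only $O(1)$ values of $s$.
\end{proof}

\section{The possible rounding errors}

By \eqref{step} and Lemma~\ref{levels}(a), the restriction of $T_{u_K}$ to $I$
is determined by the type of $j$ and the vector ${\bf x}=(x_0,\dots,x_K)$. We
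next find which vectors occur.

Put $u_{-1}=A(j)-j+1$. By \eqref{B} we have
\begin{equation}\label{nlrs}
u_{k+1}=\lceil r(u_k+u_{k-1}-1)\rceil\qquad(k\geq0),
\end{equation}
a nearly linear recurrence in the sense of \cite{AEP}. For
$w=(w_{-1},\dots,w_{K+1})\in\Z^{K+3}$, define
$${\cal L}w=(w_{k+1}-rw_k-rw_{k-1})_{0\leq k\leq K}.$$
Let $\Lambda\subseteq\R^{K+1}$ be the closure of the image of $\cal L$, and let
${\bf r}=(r,\dots,r)$. Then ${\bf x}={\cal L}u+{\bf r}$ lies in
$$\Omega=(\Lambda+{\bf r})\cap[0,1)^{K+1}.$$
For algebraic $r$, write the polynomial in \eqref{kappa} as
$Q(X)=\sum_{0\leq i\leq D}Q_iX^i$, so that $Q_D=q$.

\begin{lemma}\label{errors}
\leavevmode
\begin{itemize}
\item[(a)] If $r$ is transcendental, then $\Lambda=\R^{K+1}$. If $r$ is
algebraic, then
$$\Lambda=\Big\{y:\sum_iQ_iy_{k+i}\in\Z\text{ for }0\leq k\leq K-D\Big\}.$$
\item[(b)] If $r$ is nonsplit, the closure of the set of vectors $\bf x$
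contains $\Omega\cap(0,1)^{K+1}$. If $r$ is also rational, every point of
$\Omega$ occurs as $\bf x$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A closed subgroup of $\R^{K+1}$ is the annihilator of its annihilator. A
real vector $f$ satisfies $f\cdot{\cal L}w\in\Z$ for all $w$ iff
$(X^2-rX-r)f(X)\in\Z[X]$, where $f(X)=\sum f_kX^k$. If $r$ is transcendental,
so is $\gamma$, and this forces $f=0$.

Let $r$ be algebraic, with minimal polynomial $M$. An integer polynomial
divisible by $X^2-rX-r$ is divisible by every $X^2-r'X-r'$. These quadratics
are pairwise coprime, so it is divisible by
$$(X^2-rX-r)Q(X)=(X+1)^{\deg M}M(X^2/(X+1)).$$
The right side is an integer polynomial that is nonzero modulo every prime. By
Gauss's lemma, the admissible $f(X)$ are exactly the elements of $Q(X)\Z[X]$ of
degree at most $K$.

(b) A point of $\Omega\cap(0,1)^{K+1}$ can be approximated by points
${\cal L}w+{\bf r}$ of the open cube, and such a $w$ satisfies \eqref{nlrs} for
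$0\leq k\leq K$. Consider the map sending $(n,v)\in\Z^2$ to the vector of
rounding errors in \eqref{nlrs}, started from $u_{-1}=n-v+1$ and $u_0=v$. It is
continuous wherever no error is $0$, and it sends $(A(j),j)$ to $\bf x$. So
Proposition~\ref{dense}(a) gives the first claim. For rational $r$, the group
$\Lambda$ is discrete and the map is locally constant, and the same argument
covers all of $\Omega$.
\end{proof}

\section{Transcendental divisors}

\begin{theorem}\label{trans}
If $r>1$ is transcendental, then
$$\rho(n)=\Theta\left(n^{\frac12\log_\gamma n+\frac32-\log_\gamma(\gamma+1)}\right).$$
The upper bound holds for every real $r>1$.
\end{theorem}

\begin{proof}
Let $\Pi=\prod_{0\leq k\leq K}\ell\gamma^{k-K}$. We have
$|I_k^\pm|=\ell\gamma^{k-K}+O(1)$ and $\sum_k\gamma^{K-k}/\ell=O(1)$. So
$\prod_k(|I_k^+|+1)\ll\Pi$, and $\prod_k|I_k^-|\gg\Pi$ for central $s$.

As $x_k$ runs over $[0,1)$, each $\lceil rm-x_k\rceil$ changes value at most
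once. So, given $A_{u_k}$ on $I_k^+$, there are at most $|I_k^+|+1$
possibilities for $T_{u_k}$ there. Lemma~\ref{levels}(a) now gives
$N(s)\ll\Pi$ and $\tau(\ell)\ll\ell\,\Pi$.

Let $r$ be transcendental and $s$ central. By Lemma~\ref{errors}, the sequences
$(x_k)_{k\geq0}$ are dense in $[0,1]^{\mathbb N}$. There are finitely many
types, so for one of them the closure of these sequences has an interior point.
That closure contains $W\times[0,1]^{\mathbb N}$ for some $k_0$ and some
nonempty open $W\subseteq(0,1)^{k_0}$, independent of $\ell$ and $s$.

Let $G=(0,1)\setminus(\Z+r\Z)$, and fix
$(\xi_0,\dots,\xi_{k_0-1})\in W\cap G^{k_0}$. For any
$\xi_{k_0},\dots,\xi_K\in G$, run \eqref{step} on the intervals $I_k^+$,
starting from our type and using $\xi_k$ in place of $x_k$. The outcome agrees
with that of an actual $j$, because each $\lceil rm-\xi\rceil$ is constant near
every $\xi\in G$.

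Choose $\xi_{k_0},\dots,\xi_K$ in turn. When we come to $\xi_k$, the numbers
$\{rA_{u_k}(i)\}$ for $i\in I_k^-$ are already determined. They are distinct
and include $0$, so they cut $(0,1)$ into $|I_k^-|$ pieces. Different pieces
give different restrictions of $T_{u_k}$ to $I_k^-$, and hence, by
Lemma~\ref{levels}(b), different restrictions of $T_{u_K}$ to $I$. Therefore
$N(s)\geq\prod_{k_0\leq k\leq K}|I_k^-|\gg\Pi$, and
$\tau(\ell)\gg\ell\,\Pi$.

Finally, put $y=\log_\gamma\ell$. Since $K=y+O(1)$, we have
$$\log_\gamma(\ell\,\Pi)=y+(K+1)(y-K/2)=\tfrac12y^2+\tfrac32y+O(1).$$
Now use \eqref{tau}, with $y=\log_\gamma n-\log_\gamma(\gamma+1)+O(1/n)$.
\end{proof}

\section{Algebraic divisors}

\begin{theorem}\label{alg}
Let $r>1$ be algebraic, and define $\kappa$ by \eqref{kappa}. Then
$\rho(n)\leq n^{\kappa+o(1)}$. If $r$ is nonsplit, then
$\rho(n)=n^{\kappa+o(1)}$. If $r$ is nonsplit and rational, with denominator
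$q$, then $\rho(n)=\Theta(n^{1+\log_\gamma q})$.
\end{theorem}

\begin{proof}
Since $\ell H^K=\Theta(\ell^\kappa)$, by \eqref{tau} and Lemma~\ref{levels} it
suffices to compare $N(s)$ with $H^K$.

If $r$ is rational, then $H=q$ and $|\Omega|=q^{K+1}$, so $N(s)\ll q^K$. If $r$
is also nonsplit and $s$ is central, then the restriction of $T_{u_K}$ to $I$
determines $\bf x$, by Lemmas~\ref{decode} and \ref{levels}(b). So
$N(s)\geq q^{K+1}$ by Lemma~\ref{errors}(b).

Now let $r$ be irrational. The roots $\mu$ of $Q$ are simple and nonzero. The
space
$$V=\Big\{y\in\R^{K+1}:\sum_iQ_iy_{k+i}=0\text{ for }0\leq k\leq K-D\Big\}$$
consists of the real vectors of the form $y_k=\sum_\mu t_\mu\mu^k$, and
$\Lambda$ is a countable union of cosets of $V$. On each coset of $V$ use
Lebesgue measure in the first $D$ coordinates, and let $\nu$ be the sum of
these measures. By Lemma~\ref{errors}(a), the first $D$ coordinates of a point
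of $\Omega$ are arbitrary in $[0,1)$, and each later one has $q$ possible
values. Thus $\nu(\Omega)=q^{K+1-D}$.

For fixed $\beta>1$, let
${\cal B}_\beta=\{y\in V:|y_k|<\beta^{-k}\text{ for }0\leq k\leq K\}$. Then
\begin{equation}\label{vol}
\nu({\cal B}_\beta)=\Theta\Big(\prod_\mu\max(1,\beta|\mu|)^{-K}\Big).
\end{equation}
Indeed, the conditions $|t_\mu|<D^{-1}\max(1,\beta|\mu|)^{-K}$ imply
$y\in{\cal B}_\beta$. Conversely, for $y\in{\cal B}_\beta$, inverting a
Vandermonde matrix on the first $D$ and on the last $D$ coordinates gives
$t_\mu=O(1)$ and $t_\mu\mu^K=O(\beta^{-K})$.

\medskip\noindent{\it Upper bound.} Let
$\Lambda_0=\{{\cal L}w:w_{-1}=w_0=0\}$. This lattice has a unitriangular basis,
so the unit cube is a fundamental domain for it. Hence $\Omega$ is a
fundamental domain for its action on $\Lambda+{\bf r}$, and
$\frac12{\cal B}_\gamma$ injects modulo $\Lambda_0$. Choose a maximal set of
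points $\xi\in\Omega$ for which the sets $\xi+\frac12{\cal B}_\gamma$ are
disjoint modulo $\Lambda_0$. By \eqref{vol} there are $O(H^K)$ of them. By
maximality, every ${\bf x}\in\Omega$ can be written
$${\bf x}=\xi+y+{\cal L}w,\qquad y\in{\cal B}_\gamma,\quad w_{-1}=w_0=0,$$
with one of these $\xi$. The coordinates of ${\cal L}w$ are bounded by $2$, so
$w_k=O(\gamma^k)$.

The restriction of $T_{u_K}$ to $I$ is determined by the type and the integers
$\lceil rm-x_k\rceil$ with $|m|\leq2C_3\gamma^k$. We have
\begin{align*}
w_{k+1}&=\lceil r(w_k+w_{k-1})-\xi_k-y_k\rceil,\\
\lceil rm-x_k\rceil&=\lceil r(m+w_k+w_{k-1})-\xi_k-y_k\rceil-w_{k+1}.
\end{align*}
So, for fixed $\xi$ and fixed type, the restriction is determined by the
position of $y$ relative to the hyperplanes
$$y_k=rm-\xi_k-h\qquad(0\leq k\leq K;\ m,h\in\Z;\ m=O(\gamma^k)).$$
Roth's theorem \cite{Rot} says that $|\langle rm\rangle|\gg|m|^{-1-\eps}$ for
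$m\neq0$. So for each $k$ only $O(\gamma^{\eps k})$ of these hyperplanes meet
${\cal B}_\gamma$. Together they divide the $D$-dimensional space $V$ into
$O(\gamma^{\eps DK})$ faces of all dimensions. Hence
$N(s)\ll H^K\gamma^{\eps DK}$.

\medskip\noindent{\it Lower bound.} Let $r$ be nonsplit, let $s$ be central,
and put $\beta=\gamma^{1-\eps}$. Suppose two values of $j$ give the same
restriction of $T_{u_K}$ to $I$. Since $|I_k^-|\gg\gamma^k$,
Lemmas~\ref{decode} and \ref{levels}(b) show that their vectors $\bf x$ differ
by an element of the closed set
$${\cal C}=\{y\in\Lambda:|y_k|\leq C\beta^{-k}\text{ for }0\leq k\leq K\},$$
where $C$ is a constant. By Lemma~\ref{errors}(b), therefore, $N(s)$ translates
of $\cal C$ cover $\Omega\cap(0,1)^{K+1}$. This set has full measure in
$\Omega$, because no coordinate vanishes identically on $V$.

For $y\in\cal C$ the integers $\sum_iQ_iy_{k+i}$ are $O(\beta^{-k})$, so they
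are bounded, and are zero beyond a fixed index. Thus $\cal C$ meets only $O(1)$
cosets of $V$, each in a subset of a translate of $3C{\cal B}_\beta$. By
\eqref{vol},
$$N(s)\geq\frac{\nu(\Omega)}{\nu({\cal C})}
\gg q^K\prod_\mu\max(1,\beta|\mu|)^K\geq H^K\gamma^{-\eps DK}.$$
Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\begin{remark}
Bounding the number of factors by counting the regions of an arrangement is a
standard device for words defined with floor functions; see, for example,
Adamczewski and Konieczny \cite{AK}.
\end{remark}

Theorems~\ref{trans} and \ref{alg} together give the following.

\begin{corollary}
For real $r>1$, the subword complexity of $\bf d$ is bounded by a polynomial if
and only if $r$ is algebraic.
\end{corollary}

\section{Some examples and an open problem}

Table~\ref{tab2} lists five nonsplit divisors, for each of which
$\rho(n)=n^{\kappa+o(1)}$. The first row agrees with \cite{Sha}.

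\begin{table}[H]
\centering
\begin{tabular}{c|c|l}
$r$&$\gamma$&\multicolumn{1}{c}{$\kappa$}\\ \hline
$2$&$2.732$&$1$\\
$5/2$&$3.266$&$1+\log_\gamma2\doteq1.586$\\
$3/2$&$2.186$&$1+\log_\gamma2\doteq1.886$\\
$(1+\sqrt5)/2$&$2.317$&$3-\log_\gamma r\doteq2.427$\\
$\sqrt2$&$2.091$&$3+\log_\gamma r\doteq3.470$
\end{tabular}
\caption{Complexity exponents.}\label{tab2}
\end{table}

I have not determined the exponent when $r^2+4r$ is a square in $\Q(r)$. Then
$c\in F$, so $v-cn$ can no longer be prescribed independently of the Bohr
neighborhood, and Lemma~\ref{kron} fails. The upper bound of
Theorem~\ref{alg} still holds, but I do not expect it to be sharp in general.

\end{document}
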